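# Estimating Bottlenecked Graphical Models using One Matrix Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaganty & Liang (2014) estimate discrete graphical models in which every hidden variable has three conditionally independent views. Their consistency proof combines tensor factorization with a theory of exclusive views and bidependent sets. We give a self-contained proof in which one matrix identity, applied once per hidden variable, replaces all three. It proves their theorem in full for undirected models, and it recovers the marginal of any set of variables. For directed models, we show that the unrestricted claim is false, and we prove it under a condition that includes the factorization on which the original argument relies.

## 1. Introduction

Fitting a graphical model is a convex problem when the marginals of its cliques are available. When some variables are hidden, these marginals cannot be read from the data, and the difficulty is to express them through quantities that can.

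Chaganty & Liang (2014), henceforth CL, address this problem for *bottlenecked* models, in which every hidden variable has three conditionally independent observed views of full rank. Their main result is that such models can be estimated consistently from low-order moments, whatever the treewidth. The proof imports a tensor factorization theorem to find the law of each view given its hidden variable (their Theorem 1). It shows that certain "bidependent" sets have "exclusive views" (Lemma 2), and inverts a Kronecker product to find the marginals of these sets (Theorem 2). The marginals are then converted into parameters (Section 5).

In this paper, we go directly from observed marginals to hidden ones. Suppose that a hidden variable $h$ separates variables $y_1$ and a view $x_1$ from variables $y_2$ and a view $x_2$. Then

$$
\mathbb P(y_1,\,h=a,\,y_2)=\mathbb P(y_1,x_2)\;W_a\;\mathbb P(x_1,y_2),\tag{1}
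$$

where the matrix $W_a$ is an explicit function of the law of the three views. Neither table on the right contains $h$, and neither has more variables than the table on the left. We can therefore repeat the step until only observed tables remain.

The proof has three parts. First, we obtain (1) by inverting a product of three matrices (Section 3). Second, we iterate it (Section 4). Third, we pass from marginals to parameters as in a fully observed model (Section 5). The recursion computes no eigenvectors, matches no labels across views, and puts no condition on the shape of the set being recovered.

The statement itself needs one correction. There is a bottlenecked *directed* model that meets all of CL's assumptions and is not identifiable (Appendix A.1). Some extra hypothesis is thus unavoidable in the directed case. None is needed in the undirected case.

## 2. Setup

Let $\mathcal G$ be a graphical model with finitely many variables. Observed variables take values in $[d]=\{1,\dots,d\}$ and hidden variables in $[k]$. We take $k\ge2$, since otherwise nothing is hidden.

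A directed model is a product of conditional probability tables, and each of its cliques consists of a variable and its parents. An undirected model has the form $p_\theta=\exp(\theta^\top\phi-\Psi(\theta))$, where $\phi$ lists the indicators of all clique configurations. Other clique features give submodels, which we treat in Section 5. Let $K=\{\eta:\eta^\top\phi\text{ is constant}\}$. Two parameters give the same joint law exactly when their difference lies in $K$, so we take $\theta\in K^\perp$.

In both cases, we call two variables *adjacent* if they share a clique, and paths refer to this adjacency. We say that $h$ *separates* $L$ from $R$ if every path between them contains $h$. The product form of the law then gives $L\perp R\mid h$.

**Problem statement.** We are given the graph, the views of each hidden variable, and $n$ independent samples of the observed variables. We want the true parameters $\theta^*$, up to renaming the states of each hidden variable.

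Call a quantity *recoverable from order $m$* if it is a known function of observed marginals on at most $m$ variables each, and this function is smooth near the true marginals. Empirical marginals have error $O_P(n^{-1/2})$, and smooth functions are locally Lipschitz. Substituting empirical marginals therefore estimates any recoverable quantity consistently, with error $O_P(n^{-1/2})$.

**Notation.** For tuples of variables $y$ and $y'$, we write $\mathbb P(y,y')$, $\mathbb P(y\mid y')$ and $\mathbb P(y,h=a,y')$ for matrices with rows indexed by the values of $y$ and columns by those of $y'$. The empty tuple has a single value. We write $\operatorname{adj}$ for the adjugate and $\dagger$ for the pseudoinverse.

### 2.1. Assumptions

We keep the three standing assumptions of CL.

**Assumption 1** (Non-degeneracy). Every state of every hidden variable has positive probability.

**Assumption 2** (Faithfulness). If hidden variables $b,b'$ are joined by a trail that is active given a hidden variable $h$, then they are dependent given $h$. In an undirected model, an active trail is a path avoiding $h$.

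**Assumption 3** (Canonical form). Every observed variable is a leaf attached to one hidden variable, which is its parent in the directed case.

## 3. Removing a bottleneck

We begin with a single hidden variable.

**Definition 1** (Bottleneck; CL). A hidden variable $h$ is a *bottleneck* if it has three observed *views* $x_1,x_2,x_3$ that are mutually independent given $h$, with each $\mathbb P(x_j\mid h)$ of rank $k$. A model is *bottlenecked* if every hidden variable is a bottleneck.

Draw $Q\in\mathbb R^{k\times d}$ and $w\in\mathbb R^d$ once, with independent Gaussian entries. Almost surely, for every bottleneck, the matrices $A_j=Q\,\mathbb P(x_j\mid h)$ are invertible and the $k$ numbers $\lambda_a=\mathbb E[w_{x_3}\mid h=a]$ are distinct. Indeed, by the rank condition, each failure requires a nonzero polynomial in $(Q,w)$ to vanish. We fix such a draw and name the states of $h$ so that $\lambda_1<\dots<\lambda_k$. This naming is kept throughout the paper.

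From the law of the views, form

$$
M=Q\,\mathbb P(x_1,x_2)\,Q^\top,\qquad
T=\sum_{s\in[d]}w_s\,Q\,\mathbb P(x_1,x_3=s,x_2)\,Q^\top,\qquad
\chi(z)=\det(zM-T).
$$

**Lemma 1** (Removal identity). *Let $h$ be a bottleneck. The roots of $\chi$ are $\lambda_1,\dots,\lambda_k$, and the matrices*

$$
W_a=\frac{Q^\top\operatorname{adj}(\lambda_aM-T)\,Q}{\chi'(\lambda_a)}
$$

*are recoverable from order 3. Identity (1) holds for any tuples $y_1,y_2$ of hidden or observed variables such that, given $h$, we have $y_1\perp y_2$, $y_1\perp x_2$ and $x_1\perp y_2$.*

*Proof.* Put $D=\operatorname{diag}\mathbb P(h)$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and $Y_j=\mathbb P(y_j\mid h)$. Conditioning on $h$ gives

$$
\mathbb P(y_1,x_2)\,Q^\top=Y_1DA_2^\top,\qquad
zM-T=A_1(zI-\Lambda)DA_2^\top,\qquad
Q\,\mathbb P(x_1,y_2)=A_1DY_2^\top .
$$

By the middle equation, $\chi$ has degree $k$ and the simple roots $\lambda_a$. Simple real roots depend smoothly on the coefficients, by the implicit function theorem, so $W_a$ is recoverable.

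Now invert the middle matrix and place it between the other two. Both $A_1$ and $A_2$ cancel:

$$
\mathbb P(y_1,x_2)\,Q^\top(zM-T)^{-1}Q\,\mathbb P(x_1,y_2)
=Y_1(zI-\Lambda)^{-1}DY_2^\top
=\sum_{a=1}^k\frac{\mathbb P(y_1,h=a,y_2)}{z-\lambda_a}.
$$

Write $(zM-T)^{-1}=\operatorname{adj}(zM-T)/\chi(z)$, multiply by $z-\lambda_a$, and let $z\to\lambda_a$. This gives (1). □

**Remark.** Taking one tuple empty recovers $\mathbb P(v,h)$ for any observed $v$ that is independent of $x_1$ or of $x_2$ given $h$. This includes every leaf attached to $h$. It also includes the three views, so CL's Theorem 1 is a special case.

## 4. Recovering marginals

The tuples in Lemma 1 may themselves contain hidden variables. This is what allows us to iterate.

**Example.** Take a tree with hidden root $h$ and hidden children $g_1,g_2,g_3$, each of which carries two observed leaves. Let the view $x_j$ of $h$ be a leaf of $g_j$. Then

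$$
\mathbb P\big(g_1,h=a,(g_2,g_3)\big)=\mathbb P(g_1,x_2)\;W_a\;\mathbb P\big(x_1,(g_2,g_3)\big).
$$

Three more applications of (1) remove $g_1$, $g_2$ and $g_3$. The set $\{h,g_1,g_2,g_3\}$ lacks exclusive views, so CL must decompose it by a separate argument. Here it is treated like any other set.

### 4.1. Cuts

The recursion uses one property, which concerns a single variable.

**Definition 2** (Cut). A bottleneck $h$ is a *cut* if its views can be ordered, and all the other variables partitioned into sets $L\ni x_1$ and $R\ni x_2$, so that $h$ separates $L$ from $R$.

For each cut we fix such an order and partition, which can be read from the graph.

> **Algorithm 1** MARGINAL
>
> **Input:** A set $S$ of variables whose hidden members are cuts.
> **Output:** The table $\mathbb P(S)$.
>
> 1. If $S$ has no hidden member, return its observed marginal.
> 2. Pick a hidden $h\in S$, with views $x_1,x_2$ and sides $L,R$. Set $y_1=S\cap L$ and $y_2=S\cap R$.
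> 3. Combine MARGINAL$(y_1\cup\{x_2\})$ and MARGINAL$(\{x_1\}\cup y_2)$ using (1).

**Theorem 1** (Marginals). *Let $S$ be any set of variables whose hidden members are cuts. Then Algorithm 1 recovers $\mathbb P(S)$ from order $\max(3,|S|)$, with a naming of hidden states that does not depend on $S$.*

*Proof.* Induct on the number of hidden members of $S$. If there are none, $\mathbb P(S)$ is observed. Otherwise, Lemma 1 applies in step 3, because $y_1,x_1$ lie in $L$ and $y_2,x_2$ lie in $R$. Each of the two new sets has at most $|S|$ members and fewer hidden members, all of them cuts. Their marginals are recoverable by induction, and hence so is the product (1). The naming of states was fixed in Section 3. □

The other hidden members of $S$ are divided between the two recursive calls. The algorithm therefore uses (1) exactly once for each hidden member.

**Relationship to bottlenecks.** It remains to check that every undirected bottleneck is a cut. This would be immediate if Assumption 2 applied to observed variables, and the rank condition lets us extend it to them.

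**Lemma 2** (Separation). *In an undirected model, let $u_1,u_2,h$ be distinct variables with $h$ hidden. Suppose that each $u_j$ is hidden or has $\mathbb P(u_j\mid h)$ of rank $k$. If $u_1\perp u_2\mid h$, then $h$ separates $u_1$ from $u_2$. In particular, every bottleneck is a cut.*

*Proof.* Let $b_j=u_j$ if $u_j$ is hidden, and let $b_j$ be its only neighbor otherwise. If some $b_j$ equals $h$, separation is clear. If not, each $O_j=\mathbb P(u_j\mid b_j)$ has rank $k$: either it is the identity, or $\mathbb P(u_j\mid h)=O_j\,\mathbb P(b_j\mid h)$ has rank $k$. For every state $a$,

$$
\mathbb P(u_1,u_2\mid h=a)=O_1\,\mathbb P(b_1,b_2\mid h=a)\,O_2^\top .
$$

The left side has rank one, so $\mathbb P(b_1,b_2\mid h=a)$ does too. Thus $b_1\perp b_2\mid h$. Since $p_{\theta^*}$ is positive and $k\ge2$, this forces $b_1\ne b_2$. By Assumption 2, $h$ separates $b_1$ from $b_2$, and hence $u_1$ from $u_2$.

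For the last claim, apply this to $x_1,x_2$. Let $L$ be the component of $x_1$ after deleting $h$, and let $R$ be the remaining variables other than $h$. □

In a directed model, a bottleneck is a cut whenever one of its views is its own child, since that leaf can serve as $L$. The root in the example above is also a cut. Theorem 1 therefore covers CL's directed grid and latent tree.

**Remark.** Lemma 1 and Theorem 1 use only the factorization of conditional expectations, and no variable ever occurs twice in a table. They remain valid for observations in $\mathbb R^d$, with moment tensors in place of tables, provided the products involved have finite variance.

### 4.2. Exclusive views

Our proof for undirected models does not use exclusive views. We record them so that our statement for directed models loses nothing that CL's argument establishes.

Say that observed variables $V=(v_h)_{h\in S}$ are *jointly exclusive* for a hidden set $S$ if

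$$
\mathbb P(V\mid S)=\bigotimes_{h\in S}O_h,\tag{2}
$$

where each $O_h=\mathbb P(v_h\mid h)$ has rank $k$ and is recoverable. In that case $\mathbb P(V)=(\bigotimes_h O_h)\,\mathbb P(S)$. Applying the smooth left inverses $O_h^\dagger=(O_h^\top O_h)^{-1}O_h^\top$ gives

$$
\mathbb P(S)=\Big(\bigotimes_{h\in S}O_h^\dagger\Big)\,\mathbb P(V).\tag{3}
$$

This is the calculation behind CL's Theorem 2. It also applies when $O_h$ is known through parameter sharing, as at the ends of a hidden Markov model.

In place of (2), CL's definition asks only that $v_h\perp S\setminus\{h\}\mid h$ for each $h$, and their proof then asserts (2). Appendix A.2 shows that this implication holds for undirected models and can fail for directed ones.

## 5. Recovering parameters

With the marginals in hand, we can prove the main result.

**Theorem 2** (Consistent estimation). *Let $\mathcal G$ be bottlenecked and satisfy Assumptions 1–3, and let $m$ be the size of its largest clique. Up to renaming hidden states:*

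*(a) If $\mathcal G$ is undirected, then $\theta^*$ is recoverable from order $\max(3,m)$.*

*(b) If $\mathcal G$ is directed, suppose that each clique of hidden variables either consists of cuts or has jointly exclusive views. Then the conditional probability tables are recoverable at all parent configurations of positive probability. Order $\max(3,m)$ suffices, together with the matrices $O_h$ of any exclusive views used.*

*In both cases the resulting estimator is consistent, with error $O_P(n^{-1/2})$.*

*Proof.* (a) By Lemma 2 and Theorem 1, the vector $\mu=\mathbb E[\phi]$ of clique marginals is recoverable. Consider $\theta^\top\mu-\Psi(\theta)$ as a function on $K^\perp$. Its gradient vanishes at $\theta^*$, and its Hessian $-\operatorname{Cov}_\theta(\phi)$ is negative definite on $K^\perp$. By the implicit function theorem, it has a stationary point that depends smoothly on $\mu$ near the true value. By strict concavity, this point is the unique maximizer.

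(b) A clique containing an observed variable is recoverable by the remark after Lemma 1. Any other clique is recoverable by Theorem 1 or by (3). Dividing each clique marginal by the marginal of the parents gives the conditional tables. □

Parent configurations of probability zero have no effect on the joint law, so no method can estimate their rows.

**Remark** (General features). A model with other clique features, or with tied parameters, has the form $\theta=J\eta$ for a known linear map $J$ into $K^\perp$. Its range need not be closed under renaming hidden states. Each renaming $\sigma$ permutes the coordinates of $\theta$. Choose the $\sigma$ that brings $\sigma\hat\theta$ closest to the range of $J$, and return $J^\dagger\sigma\hat\theta$.

There are finitely many renamings, and at least one has limiting distance zero. Those with positive limiting distance are rejected with probability tending to one. The output is thus within $O_P(n^{-1/2})$ of a parameter giving the true joint law up to renaming. The search can be costly, but it is needed only to express the estimate in the prescribed coordinates.

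### 5.1. High treewidth

Evaluating $\Psi$ can be intractable when the treewidth is large, and CL turn to pseudolikelihood in that case. Since Theorem 1 supplies the marginal of every neighborhood, a linear system is enough.

Let $u$ be a variable with neighbors $N(u)$. For states $s,t$ of $u$ and a configuration $c$ of $N(u)$,

$$
\log\frac{\mathbb P(u=s,\,N(u)=c)}{\mathbb P(u=t,\,N(u)=c)}
=\theta^{*\top}\big(\phi(s,c)-\phi(t,c)\big).\tag{4}
$$

The difference of features does not depend on the remaining variables, and the left side is recoverable.

If $\eta$ solves the homogeneous system, then changing one variable never changes $\eta^\top\phi$, so $\eta\in K$. Every $\eta\in K$ is also a solution. Thus $\theta^*\in K^\perp$ is obtained by applying the pseudoinverse of a fixed, known matrix to the left sides of (4). For bounded degree and fixed $d$, the size of the system is linear in the number of variables.

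We can also match the moment order of CL's pseudolikelihood method. Group $N(u)$ into sets $B_1,\dots,B_r$ according to the components left by deleting $u$; these are their sub-neighborhoods. They are independent given $u$, so the left side of (4) needs only the tables $\mathbb P(u,B_j)$. Hence order $\max(3,\,1+\max_{u,j}|B_j|)$ suffices.

## 6. Discussion

Consistent estimation of bottlenecked models reduces to one cancellation (Lemma 1) and an induction (Theorem 1). The ingredients of the cancellation have a long history. Determinantal equations such as $\chi(z)=0$ appear in latent class analysis (Anderson, 1954). The same pair of matrices underlies Jennrich's diagonalization (Harshman, 1970; Leurgans et al., 1993) and Chang's (1996) reconstruction of Markov models on trees. Random projections are used in this setting by Mossel & Roch (2006) and Anandkumar et al. (2012). Reading the atoms and weights of a measure from poles and residues is the classical idea behind Prony's method.

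The shortest earlier route we know to CL's theorem replaces the tensor power method (Anandkumar et al., 2014) by this diagonalization, as presented by Allman et al. (2014, Theorem 3). That route computes and normalizes eigenvectors, and aligns their order across views. It then still needs bidependent sets, the existence of exclusive views, and a proof of (2). We avoid the first group of steps because the unknown matrices cancel. We avoid the second because we remove one variable at a time and allow other variables on both sides of it.

A second line of work computes with observable operators (Hsu et al., 2009; Parikh et al., 2012). There, an inverse moment matrix placed between two tables sums a hidden variable out. Lemma 1 borrows this cancellation, but uses $(zM-T)^{-1}$ in place of $M^{-1}$, so that each hidden state survives at its own pole.

Several other works recover joint laws involving hidden variables. Kuroki & Pearl (2014) and Allman et al. (2014) restore one hidden variable by inverting the conditional table of a view. Park et al. (2017) recover marginals sequentially in a larger class of binary models, with tensor decomposition and exclusive views as subroutines. Guo et al. (2026) allow continuous hidden variables, assuming disjoint triples of views and conditional independence among the hidden variables. Our likelihood step is the standard one that CL also use, and obtaining parameters from local probability ratios, as in (4), follows Besag (1974) and Abbeel et al. (2006).

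Our results concern consistency and its rate. We give no finite-sample constants, and we do not revisit CL's separate comparison of the statistical efficiency of two estimators. We also leave open exactly which directed bottlenecked models are identifiable.

## References

Abbeel, P., Koller, D., and Ng, A. Y. Learning factor graphs in polynomial time and sample complexity. *Journal of Machine Learning Research*, 7, 2006.

Allman, E. S., Rhodes, J. A., Stanghellini, E., and Valtorta, M. Parameter identifiability of discrete Bayesian networks with hidden variables. arXiv:1406.0541, 2014.

Anandkumar, A., Hsu, D., and Kakade, S. M. A method of moments for mixture models and hidden Markov models. In *COLT*, 2012.

Anandkumar, A., Ge, R., Hsu, D., Kakade, S. M., and Telgarsky, M. Tensor decompositions for learning latent variable models. *Journal of Machine Learning Research*, 15, 2014.

Anderson, T. W. On estimation of parameters in latent structure analysis. *Psychometrika*, 19, 1954.

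Besag, J. Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B*, 36, 1974.

Chaganty, A. T. and Liang, P. Estimating latent-variable graphical models using moments and likelihoods. In *ICML*, PMLR 32(2):1872–1880, 2014.

Chang, J. T. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. *Mathematical Biosciences*, 137, 1996.

Guo, H., Ghassami, A., Shpitser, I., and Ogburn, E. L. Functional estimation under proxy-based full-law identification. arXiv:2609.15899, 2026.

Harshman, R. A. Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics*, 16, 1970.

Hsu, D., Kakade, S. M., and Zhang, T. A spectral algorithm for learning hidden Markov models. In *COLT*, 2009.

Kuroki, M. and Pearl, J. Measurement bias and effect restoration in causal inference. *Biometrika*, 101, 2014.

Leurgans, S. E., Ross, R. T., and Abel, R. B. A decomposition for three-way arrays. *SIAM Journal on Matrix Analysis and Applications*, 14, 1993.

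Meek, C. Strong completeness and faithfulness in Bayesian networks. In *UAI*, 1995.

Mossel, E. and Roch, S. Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*, 16(2):583–614, 2006.

Parikh, A. P., Song, L., Ishteva, M., Teodoru, G., and Xing, E. P. A spectral algorithm for latent junction trees. In *UAI*, 2012.

Park, S., Yang, E., and Shin, J. Sequential local learning for latent graphical models. arXiv:1703.04082, 2017.

## A. Proofs

This appendix justifies our comments on the scope of CL's statements. Theorems 1 and 2 do not depend on it. We use one published result (Meek, 1995): for a directed acyclic graph with finite state spaces, Lebesgue-almost every choice of conditional tables has exactly the conditional independences given by d-separation.

### A.1. Directed bottlenecks do not suffice

**Proposition 1.** *There is a directed graph on binary variables with a continuum of parameter values that are bottlenecked, satisfy Assumptions 1–3, and give the same observed law. Its parameters cannot be estimated consistently, even up to renaming states.*

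*Proof.* Take hidden variables $r,g_1,g_2,g_3,c$, with edges $r\to c$ and $r\to g_j\to c$ for $j=1,2,3$. Attach three observed children to each of $g_1,g_2,g_3,c$, and use them as its views. As views of $r$, take one observed child of each $g_j$. These are independent given $r$, because summing out $c$ and its children leaves a tree.

Choose positive tables that satisfy Assumption 2 and for which every table with a single parent is invertible. Almost every choice qualifies, by Meek's theorem. The model is then bottlenecked and satisfies Assumptions 1–3. These properties persist under small changes of the tables, since positivity, invertibility and dependence are open conditions.

Fix a value $\gamma$ of $g=(g_1,g_2,g_3)$. For small $\varepsilon$, make the changes

$$
\begin{aligned}
\mathbb P(c=1\mid r=1,g=\gamma)&\;\mapsto\;\mathbb P(c=1\mid r=1,g=\gamma)+\varepsilon/\mathbb P(r=1,g=\gamma),\\
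\mathbb P(c=1\mid r=2,g=\gamma)&\;\mapsto\;\mathbb P(c=1\mid r=2,g=\gamma)-\varepsilon/\mathbb P(r=2,g=\gamma),
\end{aligned}
$$

and adjust the probabilities of $c=2$ accordingly. The table $\mathbb P(g,c)$ is unchanged, and hence so is the observed law. However, $\mathbb P(r=1,c=1)$ changes by $\varepsilon$. As there are only finitely many renamings, infinitely many of these models are inequivalent. □

The pair $\{r,c\}$ is bottlenecked and bidependent in CL's sense, yet its marginal is not identifiable. The step that fails is in the proof of their Lemma 2, which joins active trails end to end. In a directed graph, the junction can be a collider, which blocks the joined trail.

### A.2. Individual and joint exclusivity

**Proposition 2.** *Let $S$ be a hidden set. Suppose that each $h\in S$ has an observed $v_h$ with $v_h\perp S\setminus\{h\}\mid h$, and that $\mathbb P(v_h\mid h)$ is recoverable and has rank $k$. In an undirected model, (2) and (3) hold. In a directed model, they can fail.*

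*Proof.* Suppose that the model is undirected, and let $g,h\in S$ be distinct. By Lemma 2, $h$ separates $v_h$ from $g$, and $g$ separates $v_g$ from $h$. Since $v_g$ and $g$ are dependent, a simple path joins them. This path avoids $h$, by the second separation. So $v_g$ lies in the component of $g$ after deleting $h$, and $v_h$ does not.

Thus $h$ separates $v_h$ from all the other members of $S$ and all their views. The chain rule gives (2), and (3) follows.

For the directed case, take hidden $\pm1$-valued variables $h_1\to h_2$ with full support and $\mathbb E[h_1h_2]=\rho\ne0$. Take an independent hidden sign $g$ of mean $1/2$. Let $b_j=gh_j$ be a hidden child of $g$ and $h_j$, with an observed copy $v_j$. Give every hidden variable three further observed copies as its views.

Both $v_1\perp h_2\mid h_1$ and $v_2\perp h_1\mid h_2$ hold by d-separation. The matrices $\mathbb P(v_j\mid h_j)$ are invertible, and they are recoverable by the remark after Lemma 1. Since $\mathbb E[v_j\mid h_j]=h_j/2$, formula (3) assigns to $\mathbb E[h_1h_2]$ the value

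$$
4\,\mathbb E[v_1v_2]=4\rho\ne\rho .
$$

A small generic perturbation of the tables ensures Assumption 2 while preserving the d-separations, the ranks and this inequality. □
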